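# A Short Proof of Sparse Support Recovery From an Estimated Covariance Matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pal and Vaidyanathan proved that a non-negative LASSO applied to the sample covariance matrix recovers the common support of uncorrelated Gaussian sources, with a failure probability that is exponentially small in the number of measurement vectors. This paper gives a short, self-contained proof. The Gram matrix of the Khatri-Rao product has non-negative entries, so the cost function slopes inward on every face of a box lying just below the true vector of source powers. This locates the solution without inverting a matrix. The data enter only through chi-squared variables, so one scalar tail bound completes the proof. The argument also gives a stronger theorem. The admissible sparsity grows from $\frac12(1+\mu^{-2})$ to $\mu^{-2}$, where $\mu$ is the coherence, and the regularization parameter may be any positive number below the smallest source power. Examples show that both limits are sharp.**

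***Index Terms*—Coherence, correlation, joint support recovery, Khatri-Rao product, Kruskal rank, multiple measurement vector, non-negative LASSO.**

## I. Introduction

Many problems in array processing and spectrum sensing ask for the common support of sparse vectors $\mathbf x[1],\dots,\mathbf x[L]$, given the measurements $\mathbf y[l]=\mathbf A\mathbf x[l]$ with $\mathbf A\in\mathbb R^{M\times N}$ and $M<N$. Pal and Vaidyanathan [1] showed that larger supports can be found when the sources are uncorrelated. In that case the covariance of the measurements is a linear function of the source powers, and the matrix of this function is the Khatri-Rao product $\mathbf A\odot\mathbf A$.

Their main recovery result [1, Theorem 9] concerns a covariance estimated from $L$ Gaussian snapshots. It says that, under a coherence condition, a constrained LASSO returns the exact support with probability greater than $1-\alpha\gamma^{-L}$ for some $\gamma>1$. We prove this theorem, under weaker hypotheses, from two one-line estimates of the gradient and a chi-squared tail bound. We also give a brief proof of the companion result for an exactly known covariance [1, Theorem 4]. No lemma of [1] and no earlier recovery theorem is used.

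### A. Paper Outline

Section II states the theorem and discusses earlier arguments. Section III treats the Khatri-Rao product and the exact covariance matrix. Section IV proves the main theorem, and Section V shows that the new hypotheses are sharp. Section VI concludes.

### Notation

We write $\mathbf a_i$ for the $i$th column of $\mathbf A$, $v_i$ for the $i$th entry of a vector $\mathbf v$, and $\mathbf 1$ for the all-ones vector. The relation $\succeq$ is entrywise. The matrix $\mathbf A_{KR}=\mathbf A\odot\mathbf A$ has columns $\mathrm{vec}(\mathbf a_i\mathbf a_i^T)$. The symbol $\chi_L^2$ stands for a sum of squares of $L$ independent standard normal variables.

## II. Background and Problem Formulation

### A. Review of the Recovery Guarantee

Let $\mathbf A\in\mathbb R^{M\times N}$ be a fixed matrix with unit-norm columns and coherence $\mu=\max_{i\ne j}|\mathbf a_i^T\mathbf a_j|$. Let $S_0$ be a set of $D\ge1$ column indices. The power vector $\mathbf p$ has entries $p_i=\sigma_i^2>0$ for $i\in S_0$ and $p_i=0$ otherwise. Its smallest and largest non-zero entries are $\sigma_{\min}^2$ and $\sigma_{\max}^2$. The Gaussian multiple measurement vector (MMV) model is

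$$\mathbf y[l]=\mathbf A\mathbf x[l],\qquad \mathbf x[1],\dots,\mathbf x[L]\ \text{ i.i.d. }\ \mathcal N(\mathbf 0,\mathrm{diag}(\mathbf p)).\tag{1}$$

With $\hat{\mathbf R}=\frac1L\sum_{l}\mathbf y[l]\mathbf y[l]^T$, the estimator of [1] solves

$$\min_{\mathbf r\succeq\mathbf 0}F(\mathbf r),\qquad F(\mathbf r)=\tfrac12\big\|\mathbf A_{KR}\mathbf r-\mathrm{vec}(\hat{\mathbf R})\big\|_2^2+h\mathbf 1^T\mathbf r.\qquad\text{(LASSO)}\tag{2}$$

Here $\mathbf 1^T\mathbf r=\|\mathbf r\|_1$ on the feasible set. We say that the LASSO *succeeds* if (2) has a unique solution and that solution has support exactly $S_0$.

*Theorem 1 ([1, Theorem 9]):* In the model (1), suppose that

$$D<\frac12\Big(1+\frac1{\mu^2}\Big),\qquad 0<h<\sigma_{\min}^2\,\frac{(1+\mu^2-\mu^2D)^2}{2(1+\mu^2)-3\mu^2D}.\tag{3}$$

Then there are constants $\alpha$ and $\gamma>1$, independent of $L$, such that the LASSO succeeds with probability greater than $1-\alpha\gamma^{-L}$. ♦

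### B. Relation to Past Work

The proof in [1] writes down a primal-dual pair using the pseudoinverse of the active columns of $\mathbf A_{KR}$. It obtains two feasibility conditions, and refers to the method of Fuchs [2] to convert them into coherence conditions. The sample covariance is split into empirical powers and cross-correlations. The powers are handled by a Chernoff bound, and the cross-correlations by an imported inequality for products of Gaussian variables.

The other route known to us goes through general recovery criteria. These are due to Tropp [3] and Wainwright [4] for the LASSO, and to Slawski and Hein [5] and Itoh, Duarte and Parente [6] for its non-negative version. To apply them here, one must still bound the inverse of the active Gram matrix, an irrepresentability or exact recovery coefficient, and a projection of the noise. Later work on the covariance model treats additive noise [7], and reaches supports of nearly quadratic size for suitable matrices with other estimators and heavier tools [8], [9].

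Several ideas used below have earlier sources.

1) Solving a problem restricted to $S_0$ and then checking the other coordinates is the witness method of [2]–[4].
2) Testing signs on opposite faces of a box is the idea of the Poincaré-Miranda theorem. Fan and Lv [10] use it for penalized likelihood, with a cube centered at the true parameter and with hypotheses on the inverse Gram matrix.
3) The statistics $b_i$ in (5) are the conventional beamformer powers. Ramesh, Murthy and Tyagi [11] use the concentration of such statistics to analyze a thresholding estimator.
4) The Gram identity (4) is classical (see [12]). So are the diagonal dominance argument for uniqueness, the tail bound in Lemma 2, and the general position argument in Section III-B.

### C. Comments on the Contributions

*1) A One-Sided Box:* The new step is to put the true power vector at the top corner of the box. All errors in the box then have the same sign. Since the Gram matrix is non-negative, they cannot cancel. This replaces the formula for the solution and all three estimates listed above.

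*2) One Concentration Inequality:* We compare the solution with the true powers rather than the empirical ones. The cross-correlations then never have to be separated out or estimated.

*3) Weaker Hypotheses:* In place of (3), the proof needs only $D\mu^2<1$ and $0<h<\sigma_{\min}^2$.

## III. The Khatri-Rao Product and the Exact Covariance Matrix

### A. The Gram Matrix

Let $\mathbf G=\mathbf A_{KR}^T\mathbf A_{KR}$ and $\rho=D\mu^2$. Since $G_{ij}=\mathrm{tr}(\mathbf a_i\mathbf a_i^T\mathbf a_j\mathbf a_j^T)$, we have, for all $i$ and $j$,

$$G_{ij}=(\mathbf a_i^T\mathbf a_j)^2\ge0,\qquad G_{ii}=1,\qquad \sum_{k\in S_0\setminus\{i\}}G_{ik}\le\rho.\tag{4}$$

Section IV needs nothing else from this section.

### B. Random Measurement Matrix

The exact covariance of $\mathbf y[l]$, once vectorized, is $\mathbf A_{KR}\mathbf p$. Let $\mathrm{Krank}(\mathbf A_{KR})$ be the largest $k$ for which every $k$ columns are linearly independent. If $2D\le\mathrm{Krank}(\mathbf A_{KR})$, no two $D$-sparse power vectors give the same covariance. The next result therefore makes supports of order $M^2$ identifiable. The columns of $\mathbf A$ are not normalized in this subsection.

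*Theorem 2 ([1, Theorem 4]):* Let the entries of $\mathbf A\in\mathbb R^{M\times N}$ be independent, with continuous (atomless) distributions, and let $N>K=M(M+1)/2$. Then $\mathrm{Krank}(\mathbf A_{KR})=K$ with probability 1. ♦

*Proof:* The matrices $\mathbf a_j\mathbf a_j^T$ lie in the $K$-dimensional space of symmetric matrices, so the Kruskal rank is at most $K$. If it is smaller, then one of them, say $\mathbf a\mathbf a^T$, lies in the span of $K-1$ others. There are finitely many such choices. Fix one, and condition on the $K-1$ other columns. Some symmetric $\mathbf Q\ne\mathbf 0$ is orthogonal to their span, so it suffices to show that $\mathbf a^T\mathbf Q\mathbf a=0$ has probability zero.

If some $Q_{mm}\neq0$, then, given the other entries of $\mathbf a$, at most two values of $a_m$ solve this equation. Otherwise some $Q_{mn}\ne0$ with $m\ne n$, and the equation is affine in $a_m$ with slope $2\sum_{k\ne m}Q_{mk}a_k$. The slope vanishes for only one value of $a_n$, so it is almost surely non-zero. Then only one value of $a_m$ solves the equation. In both cases the probability is zero. ■

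## IV. Performance Analysis of the LASSO

The data enter the gradient of $F$ only through $\mathbf b=\mathbf A_{KR}^T\mathrm{vec}(\hat{\mathbf R})$. Its entries and their means are

$$b_i=\frac1L\sum_{l=1}^L(\mathbf a_i^T\mathbf y[l])^2,\qquad E(b_i)=\sum_j(\mathbf a_i^T\mathbf a_j)^2p_j=[\mathbf G\mathbf p]_i.\tag{5}$$

Put $\mathbf w=\mathbf b-\mathbf G\mathbf p$. The gradient of $F$ is $\mathbf G\mathbf r-\mathbf b+h\mathbf 1$, and its entries can be written as

$$g_i(\mathbf r)=h-w_i-[\mathbf G(\mathbf p-\mathbf r)]_i.\tag{6}$$

When $\rho<1$ and $0<h<\sigma_{\min}^2$, define the positive number

$$\varepsilon=\min\Big\{\sigma_{\min}^2-h,\ \ \frac{1-\rho}{1+\rho}\,h\Big\}.\tag{7}$$

### A. A Condition Independent of the Distribution

*Lemma 1:* Let $\rho<1$ and $0<h<\sigma_{\min}^2$. If $\|\mathbf w\|_\infty<\varepsilon$, then the LASSO succeeds. ♦

*Proof:* Put $t=h+\varepsilon$. By (7), $t\le\sigma_{\min}^2$ and $\rho t\le h-\varepsilon$. The first inequality shows that the box

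$$\mathcal B=\{\mathbf r:\ p_i-t\le r_i\le p_i\ \text{ for } i\in S_0,\quad r_i=0\ \text{ for } i\notin S_0\}$$

lies in the feasible set. For $\mathbf r\in\mathcal B$, the vector $\mathbf p-\mathbf r$ is supported in $S_0$ and has entries in $[0,t]$. Hence (4) and (6) give

$$r_i=p_i\quad\Longrightarrow\quad g_i(\mathbf r)>h-\varepsilon-\rho t\ge0,\tag{8}$$

$$r_i=p_i-t\quad\Longrightarrow\quad g_i(\mathbf r)<h+\varepsilon-t=0.\tag{9}$$

Note that (8) covers every $i\notin S_0$, since there $r_i=p_i=0$.

Let $\mathbf r^*$ minimize $F$ over the compact set $\mathcal B$. For $i\in S_0$, the coordinate $r_i^*$ cannot be at either end of its interval, because by (8) or (9) a small move inward would decrease $F$. Thus $r_i^*>0$ and $g_i(\mathbf r^*)=0$ for $i\in S_0$. In particular, $\mathbf r^*$ has support $S_0$.

Now take any $\mathbf r\succeq\mathbf 0$ and put $\mathbf v=\mathbf r-\mathbf r^*$. Since $F$ is quadratic,

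$$F(\mathbf r)-F(\mathbf r^*)=\sum_{i\notin S_0}g_i(\mathbf r^*)\,r_i+\tfrac12\|\mathbf A_{KR}\mathbf v\|_2^2.$$

The coefficients $g_i(\mathbf r^*)$ in this sum are positive by (8), so $\mathbf r^*$ solves (2). If $\mathbf r$ also solves (2), then $\mathbf v$ is supported in $S_0$ and $\mathbf G\mathbf v=\mathbf 0$. This means that $v_i=-\sum_{k\in S_0\setminus\{i\}}G_{ik}v_k$ for all $i$. Hence $\|\mathbf v\|_\infty\le\rho\|\mathbf v\|_\infty$, and $\mathbf v=\mathbf 0$. ■

### B. The Gaussian Model

*1) Concentration Inequality:* We need one standard estimate.

*Lemma 2:* For $0<\delta\le1$, $\ \mathcal P\big(|\chi_L^2/L-1|\ge\delta\big)\le2e^{-L\delta^2/8}$. ♦

*Proof:* See Appendix A. ■

*2) Probability of Support Recovery:* The two lemmas give the main result.

*Theorem 3:* In the model (1), suppose that

$$D\mu^2<1,\qquad 0<h<\sigma_{\min}^2.\tag{10}$$

Then, with $\varepsilon$ as in (7), the LASSO fails with probability at most

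$$2N\exp\Big(-\frac{L\varepsilon^2}{32\,\sigma_{\max}^4}\Big).\tag{11}$$

♦

*Proof:* Fix $i$. The variables $\mathbf a_i^T\mathbf y[l]$, $1\le l\le L$, are i.i.d. centered Gaussians. Their variance is $q_i=[\mathbf G\mathbf p]_i$, and (4) gives $q_i\le(1+\rho)\sigma_{\max}^2<2\sigma_{\max}^2$. By (5), $w_i$ has the distribution of $q_i(\chi_L^2/L-1)$. Lemma 2 with $\delta=\varepsilon/(2\sigma_{\max}^2)<1$ yields $\mathcal P(|w_i|\ge\varepsilon)\le2e^{-L\delta^2/8}$. Sum over $i$ and apply Lemma 1. ■

*Proof of Theorem 1:* We check that (3) implies (10). The first inequality in (3) gives $D\mu^2<(1+\mu^2)/2\le1$. It also shows that $u=1+\mu^2-\mu^2D$ and $u'=1+\mu^2-2\mu^2D$ satisfy $0<u'\le u\le1$. The second inequality then gives

$$h<\sigma_{\min}^2\frac{u^2}{u+u'}<\sigma_{\min}^2.$$

So Theorem 3 applies, and we may take any $\alpha>2N$ and $\gamma=\exp\big(\varepsilon^2/(32\sigma_{\max}^4)\big)>1$. ■

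Two remarks complete the comparison with [1].

1) ***Dependence on $N$:*** The prefactor obtained in the proof in [1] involves $M$ and $D$ but not $N$. Our argument can avoid $N$ too. Appendix B shows that under (10) the failure probability is also at most

$$2D^2\exp\Big(-\frac{L\varepsilon^2}{32\,D^2\sigma_{\max}^4}\Big).\tag{12}$$

2) ***Other Distributions:*** Suppose that the $\mathbf x[l]$ are i.i.d. with mean zero, covariance $\mathrm{diag}(\mathbf p)$ and finite fourth moments. Then (5) still holds. Under (10), Lemma 1 and Chebyshev's inequality bound the failure probability by $(L\varepsilon^2)^{-1}\sum_i\mathrm{Var}\big((\mathbf a_i^T\mathbf y[1])^2\big)$. This is the $1/L$ rate of [1, Theorem 8], with a different constant.

## V. Sharpness of the Conditions

Neither upper limit in (10) can be relaxed to allow equality. In both examples below, the active columns of $\mathbf A$ are orthonormal. A solution $\mathbf r$ of (2) with support $S_0$ must have $g_i(\mathbf r)=0$ on $S_0$ and $g_i(\mathbf r)\ge0$ elsewhere. In particular, $r_i=b_i-h$ for $i\in S_0$.

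### A. Sparsity Level

Let $M=D\ge2$, $\mathbf A=[\,\mathbf I_D\ \ \mathbf 1/\sqrt D\,]$ and $S_0=\{1,\dots,D\}$, so that $D\mu^2=1$. For every $h>0$, success requires

$$0\le g_{D+1}(\mathbf r)=\frac1D\sum_{i=1}^D(b_i-h)-b_{D+1}+h=-\frac1{DL}\sum_{l=1}^L\sum_{i\ne j}x_i[l]\,x_j[l].$$

The inner sums are i.i.d., with mean zero and finite positive variance. By the central limit theorem, the probability of this inequality tends to $1/2$. Hence the probability of success does not tend to 1.

### B. Regularization Parameter

Let $h\ge\sigma_{\min}^2$, and let $i$ be the weakest source. Success requires $b_i>h$, where $b_i$ has the distribution of $\sigma_{\min}^2\chi_L^2/L$. This has probability at most $\mathcal P(\chi_L^2>L)$, which also tends to $1/2$.

## VI. Conclusion

The recovery theorem of Pal and Vaidyanathan follows from two facts. The entries of the Khatri-Rao Gram matrix are squares, which confines the solution to a one-sided box. The data entering the LASSO are averages of squared Gaussians, which gives the exponential rate. The resulting conditions, $D\mu^2<1$ and $0<h<\sigma_{\min}^2$, are weaker than the original ones and are sharp in the sense of Section V. Like Theorem 1, Theorem 3 is a coherence guarantee. It does not reach supports of order $M^2$ with finitely many snapshots, a regime studied in [8], [9].

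## Appendix

### A. Proof of Lemma 2

Let $\xi$ be standard normal and let $|s|\le1/4$. Then

$$\log E\big(e^{s(\xi^2-1)}\big)=-s-\tfrac12\log(1-2s)=\sum_{k\ge2}\frac{(2s)^k}{2k}\le\frac{s^2}{1-2|s|}\le2s^2.$$

Markov's inequality with $s=\pm\delta/4$ bounds each of the two tails by $\exp(2Ls^2-L|s|\delta)=e^{-L\delta^2/8}$. ■

### B. Proof of (12)

This bound is not needed for Theorems 1–3. Let $\mathbf u[l]=(x_j[l]/\sigma_j)_{j\in S_0}$ and $\mathbf W=\frac1L\sum_l\mathbf u[l]\mathbf u[l]^T-\mathbf I_D$. Then $w_i=\mathbf c_i^T\mathbf W\mathbf c_i$, where $\mathbf c_i=(\sigma_j\mathbf a_i^T\mathbf a_j)_{j\in S_0}$ satisfies $\|\mathbf c_i\|_2^2=q_i$.

For a unit vector $\mathbf v$, the variable $\mathbf v^T\mathbf W\mathbf v$ has the distribution of $\chi_L^2/L-1$. Put $\delta=\varepsilon/(2\sigma_{\max}^2)$. Apply Lemma 2 at level $\delta/D$ to the standard basis vectors $\mathbf e_j$ and to the vectors $(\mathbf e_j\pm\mathbf e_k)/\sqrt2$ with $j<k$. There are $D^2$ vectors in all. Outside an event of probability at most (12), all these quadratic forms have modulus below $\delta/D$.

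Each entry of $\mathbf W$ is one of these forms or half the difference of two of them, so it obeys the same bound. Therefore $|w_i|\le(\delta/D)\|\mathbf c_i\|_1^2\le\delta q_i<\varepsilon$ for every $i$, and Lemma 1 applies. ■
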